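\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fj}{\mathfrak{j}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title[Walks With Jittered Jumps]{Walks With Jittered Jumps: how many spike trains can an endpoint tell apart?}
\author{Claude}
\date{Autonomous unpublished manuscript}

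\begin{abstract}
DeBlois, Einstein and Victor represent a spike train by a ``walk with jumps'' in the hyperbolic plane, and ask how faithfully the walk's endpoint records the train. We answer this when each spike time is subject to small, independent, uniform jitter. Consider trains of large duration $T$ whose intervals between spikes are bounded above and below. The number that can be told apart from the exact endpoint, with error probability $p\le 1/2$, has order $(1+T/\log(1/p))^{1/2}$. This is fewer than the spike count tells apart, and it is bounded when $p=0$. For any number of neurons driving a nondegenerate walk in a symmetric space of non-compact type, the same formula holds with exponent half the rank. For one neuron and arbitrary invertible matrices, the number is at most polynomial in $T$. In the hyperbolic plane a polynomial bound holds even when arbitrarily long silences are allowed.
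\end{abstract}

\maketitle

\section{Introduction}

This paper measures how much a \textit{walk with jumps} remembers about its jump times once those times are slightly noisy. Such walks were introduced by DeBlois, Einstein and Victor \cite{DEV}. A point travels along a geodesic of $\HH^2$ at constant speed, and each spike of a neuron displaces it by a fixed length at a fixed angle. The two motions do not commute, so the endpoint depends on when the spikes occur.

Their central question is how far the spike train can be recovered from the endpoint, or from the endpoint together with the final direction of travel, the \textit{endvector}. They give partial answers on both sides. Nearby trains can share an endpoint and endvector \cite[Cor.~2.20]{DEV}. On the other hand, right-angled walks whose jump times lie on a coarse enough grid trace out an embedded binary tree, and so have exponentially many distinct endpoints \cite[Thm.~1.6, Cor.~5.5]{DEV}. They go on to ask how randomness in the spike times affects the endpoint, and they propose higher-dimensional walks as a model for several neurons \cite[\S 6]{DEV}. The appeal of the model is that it might combine the branching of a tree with a tolerance for imprecise timing. We show that over long durations, independent timing errors of any fixed small size destroy the exponential growth, and we determine what is left.

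A jittered walk is a product of independent random matrices with different laws. For such products there are central and local limit theorems \cite{GKM,Hafouta}, extending a classical theory \cite{Tutubalin,BQ}, and lower bounds for the gaps between singular values \cite{AFGQ,BDQ}. These results describe norms and singular values. Our observer sees the whole product with infinite precision, so we must compare its laws, for all trains at once, on arbitrary Borel sets. Closer in spirit are the noise sensitivity of random walks on discrete groups \cite{BB}, and the theorem of Maass and Orponen that noisy analog automata with a bounded state space have finite memory \cite{MO}. The state spaces here can have exponential volume growth. We now give the formal definitions.

\begin{definition}
The \textbf{initial data} of a walk with jumps for $m$ neurons are a Lie group $G$, a one-parameter subgroup $g_t=\exp(tZ)$, and jumps $f_1,\dots,f_m\in G$. A \textbf{spike train} $x$ of duration $T$ consists of times $0\le t_1\le\dots\le t_k\le T$ and labels $a_i\in\{1,\dots,m\}$, with simultaneous spikes ordered by label. Its \textbf{word} is
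\begin{equation}\label{word}
w(x)=g_{t_1}f_{a_1}g_{t_2-t_1}f_{a_2}\cdots f_{a_k}g_{T-t_k}.
\end{equation}
If $G$ acts on a space with origin $o$, the \textbf{endpoint} is $w(x)o$.
\end{definition}

The \textit{planar walk} of \cite{DEV} has $m=1$ and $G=\operatorname{PSL}_2(\R)$, with $g_t$ and $f=f_1$ nontrivial translations along distinct axes through $o$. Knowing its word is the same as knowing its endpoint and endvector \cite[Lemma 2.7]{DEV}.

\begin{definition}
Fix $0<R_{\min}<R_{\max}$ and $\epsilon>0$.
\begin{itemize}
\item A train is \textbf{refractory} if any two spikes of the same neuron are at least $R_{\min}$ apart. It is \textbf{sustained} if, in addition, every neuron fires in every closed subinterval of $[0,T]$ of length $R_{\max}$.
\item The \textbf{jittered word} $W_x$ is obtained by adding independent uniform variables in $[-\epsilon,\epsilon]$ to the times of $x$, re-sorting, and applying (\ref{word}). The formula makes sense even if a time leaves $[0,T]$.
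\item Trains $x_1,\dots,x_n$ are \textbf{told apart with error $p$} if there are disjoint Borel sets $E_i\subset G$ with $\PP(W_{x_i}\in E_i)\ge 1-p$ for each $i$.
\end{itemize}
Let $\D(T,p)$ be the largest number of sustained trains of duration $T$ that can be told apart with error $p$. Define $\D_o(T,p)\le\D(T,p)$ in the same way, using only the endpoint $W_xo$.
\end{definition}

Call a string of labels a \textit{round} if it contains every label. The initial data are \textbf{nondegenerate} if there is a $q$ such that, for every string made of $q$ rounds, (\ref{word}) defines a map $\R^k\to G$ that is a submersion at some point. Lemma \ref{rank} shows that this holds for every planar walk, for its analog with several neurons in $\HH^d$, and for one neuron whenever the $g_t$ and $f$ generate a dense subgroup of a connected semisimple group. Here is our main result.

\begin{theorem}\label{main}
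Let $G$ be the identity component of the isometry group of a symmetric space of non-compact type and rank $r$, and fix nondegenerate initial data in $G$ for any number of neurons. For every sufficiently small $\epsilon>0$ there are $C$ and $T_0$ such that
\[ \frac1C\left(1+\frac{T}{\log(1/p)}\right)^{r/2}\le \D_o(T,p)\le\D(T,p)\le C\left(1+\frac{T}{\log(1/p)}\right)^{r/2} \]
for all $T\ge T_0$ and $0\le p\le 1/2$. The upper bound holds for every $\epsilon>0$.
\end{theorem}

Hyperbolic space of any dimension has rank one. So at a fixed error $p\in(0,1/2]$ it tells apart on the order of $\sqrt T$ sustained trains, however many neurons drive the walk. At $p=0$ the fraction is read as zero, and the result has a purely geometric form.

\begin{cor}\label{collide}
For initial data as in Theorem \ref{main} and any $\epsilon>0$, there is an $n_0$ such that the following holds for all large $T$. Among any $n_0$ sustained trains of duration $T$, two can be given exactly the same word by moving each spike by at most $\epsilon$.
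\end{cor}

Indeed, if the sets of words obtainable from the trains were pairwise disjoint, they would tell the trains apart with error $0$.

Section \ref{S:noise} converts jitter into independent noise in the group. Section \ref{S:flat} contains the main idea. After conditioning on a pair of flags at each step, the noise slides the endpoint along a single flat, by increments that are \emph{exactly} independent. This gives the upper bound. Section \ref{S:lower} constructs trains that attain it.

One might hope that some other geometry restores exponential growth. Section \ref{S:linear} shows that for one neuron no matrix group does, and here no nondegeneracy is needed.

\begin{theorem}\label{linear}
Let $m=1$, let $Z$ be any real $d\times d$ matrix, and let $f$ be any invertible one. For every $\epsilon>0$ there is a $C$ such that $\D(T,1/2)\le T^C$ for all large $T$.
\end{theorem}

The proofs also give Shannon's capacity $\mathcal I(T)$. This is the supremum of the mutual information between $x$ and $W_x$, over finitely supported distributions of sustained trains $x$ of duration $T$.

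\begin{cor}\label{shannon}
In the setting of Theorem \ref{main}, with $\epsilon$ sufficiently small, $\mathcal I(T)=(\frac r2+o(1))\log T$. In the setting of Theorem \ref{linear}, $\mathcal I(T)=O(\log T)$.
\end{cor}

Sustained firing cannot simply be dropped from Theorem \ref{main}. For the planar walk, the time of a lone spike can be read from the word, which gives order $T$ trains with error $0$. Section \ref{S:silence} shows that silences gain only a polynomial factor.

\begin{theorem}\label{silence}
For a planar walk and $0<2\epsilon<R_{\min}$, there is a $C$ such that for all large $T$, at most $CT^4$ refractory trains of duration $T$ can be told apart with error $1/2$.
\end{theorem}

Section \ref{S:questions} collects some further questions.

\subsection{Biological interpretation}

Here is an informal account of Theorem \ref{main} in $\HH^2$. A spike at time $t$ changes the direction from $o$ to the endpoint by an amount exponentially small in $t$. The jitter of the first few spikes spreads that direction over an interval of fixed size, and so hides the contribution of the later ones. The last few spikes do the same to the endvector. What remains is the distance from $o$. It has a range of order $T$ and fluctuations of order $\sqrt T$.

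Thus the exponential room in a hyperbolic perceptual space cannot be addressed by a fixed repertoire of independently jittered walks. Two limits of this conclusion should be kept in mind. The intended train is chosen before the jitter occurs, so later spikes cannot correct earlier errors. Also, the constants are not explicit, so the theorems make no numerical prediction for trains of ten or so spikes.

\subsection{Comparing three codes for one neuron}

The planar walk is compared in \cite{DEV} with walks in the Euclidean plane and in a tree. Under jitter these two behave as follows. The contrast between counting spikes and timing them is classical; see for instance \cite{MM} on timing codes.

\begin{example}
In $\R^2$, with unit horizontal speed and unit vertical jumps, the endpoint is $(T,k)$. Jitter does not change it. The count $k$ of a sustained train takes order $T$ values, so $\D(T,0)$ has order $T$.
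\end{example}

\begin{example}
Let every interval between spikes be $R$ or $R'$, where these lie in $(R_{\min},R_{\max})$ and differ by more than $4\epsilon$. Round each jittered interval to the nearer value, and turn left or right in a binary tree accordingly. The endpoint tells apart exponentially many trains with error $0$.
\end{example}

For long sustained trains, the planar walk falls below both. The tree walk corrects each error by rounding before it takes the next step. Theorem \ref{linear} shows that a product of the form (\ref{word}) with one invertible jump cannot achieve the same effect.

\section{From jitter to noise in the group}\label{S:noise}

\subsection{Background and set-up}

Throughout, $T$ is large. Positive constants $c,C$ may depend on the initial data, on $R_{\min}$, $R_{\max}$ and $\epsilon$, and on $\delta$ where it appears. They never depend on $T$, $p$ or the train.

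\begin{definition}
A family of probability measures is \textbf{$(\Lambda,\delta)$-dominated} if there is a measure $Q$ of total mass $\Lambda$ such that $P(E)\le Q(E)+\delta$ for every $P$ in the family and every Borel set $E$.
\end{definition}

If the laws of the $W_x$ are $(\Lambda,1/4)$-dominated, then at most $4\Lambda$ trains can be told apart with error $1/2$, since each $E_i$ has $Q(E_i)\ge1/4$.

Let $\Gamma$ be the group generated by the $g_t$ and the $f_a$. Put $f_a(t)=g_tf_ag_{-t}$ and $Y_a=Z-\Ad(f_a)Z$. For a string $\ba=a_1\dots a_k$ let
\[ \Phi_\ba(t_1,\dots,t_k)=f_{a_1}(t_1)\cdots f_{a_k}(t_k), \]
so that $w(x)=\Phi_\ba\, g_T$. Differentiating gives
\begin{equation}\label{deriv}
(\partial_i\Phi_\ba)\Phi_\ba^{-1}=\Ad\big(f_{a_1}(t_1)\cdots f_{a_{i-1}}(t_{i-1})\,g_{t_i}\big)Y_{a_i}.
\end{equation}
Let $\fj$ be the smallest $\Ad(\Gamma)$-invariant subspace containing the $Y_a$. It is an ideal in the Lie algebra of the closure of $\Gamma$. The \textbf{jitter group} $J$ is the corresponding connected Lie subgroup, with its own Lie topology. It is normalized by $\Gamma$, and by (\ref{deriv}) the map $\Phi_\ba$ is an analytic map into one coset of $J$.

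We say that the data have \textbf{full rank} if there is a $q$ such that $\Phi_\ba$ has rank $\dim J$ somewhere whenever $\ba$ is made of $q$ rounds. By analyticity it then has this rank on a dense open set. For connected $G$, nondegeneracy means full rank together with $J=G$.

\subsection{Perturbing jump times in every direction}

The rank-raising argument below is familiar from control theory \cite{Krener}. For planar walks, compare \cite[Prop.~2.17]{DEV}.

\begin{lemma}\label{rank}\hfill
\begin{enumerate}
\item Initial data for one neuron always have full rank.
\item They are nondegenerate if, in addition, $G$ is connected semisimple and $\Gamma$ is dense.
\item Let $g_t,f_1,\dots,f_m$ be nontrivial translations of $\HH^d$ along axes through $o$ whose directions span $T_o\HH^d$, with no $f_a$ sharing the axis of the $g_t$. These data are nondegenerate in $G=\operatorname{Isom}^+\HH^d$.
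\end{enumerate}
\end{lemma}

\begin{proof}
Let $V(\ba)\subset\fj$ be the span of the vectors (\ref{deriv}), over all $i$ and all times. Shifting all the times shows that it is $\ad Z$-invariant. Hence $V(b\ba)$ is the smallest $\ad Z$-invariant subspace containing $Y_b$ and $\Ad(f_b)V(\ba)$.

Suppose that $V(\mathbf b)=\fj$, and that at some point the vectors (\ref{deriv}) for $\ba$ span a proper subspace $V_0$ of $\fj$. We can choose times for $\mathbf b$ so that one of its vectors lies outside $\Ad(\Phi_\ba)^{-1}V_0$. Then appending $\mathbf b$ to $\ba$ raises the rank. So full rank follows if $V(\mathbf b)=\fj$ for all strings made of a fixed number of rounds.

For one neuron, the spaces $V(1\dots1)$ increase with the length. They stabilize at a space that contains $Y_1$ and is invariant under $\ad Z$ and $\Ad f$, and this space is $\fj$. That proves (1). In (2), $J$ is a closed normal subgroup and the image of $\Gamma$ in $G/J$ is abelian and dense, so $J=G$.

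For (3), let $G_a\cong\operatorname{PSL}_2(\R)$ be generated by the translations in the plane containing the axes of $g_t$ and $f_a$. The $G_a$ generate $G$. The axes of $Z$ and $\Ad(f_a)Z$ have no common ideal endpoint \cite[Lemma 4.1]{DEV}, so these two vectors generate the Lie algebra of $G_a$.

Build a string of $\dim G+1$ rounds by adding letters on the left. The dimension of $V$ never decreases, so it is constant during some round. During that round, $V(b\ba)=\Ad(f_b)V(\ba)$ is invariant under both $\ad Z$ and $\ad(\Ad(f_b)Z)$, and hence under $G_b$. Since $f_b\in G_b$, we get $V(b\ba)=V(\ba)$. Thus $V$ is the same nonzero space throughout the round, and every $G_b$ preserves it. As $\fg$ is simple, $V=\fg$.
\end{proof}

\begin{remark}
Data as in (2) exist in every connected semisimple group. Choose generators $Z,Z'$ of $\fg$ \cite{Kuranishi}, and let $f=\exp(sZ')$ with $s\ne 0$ small. The Lie algebra of the closure of $\Gamma$ is then an ideal containing $Z$. The quotient is generated by one element, so it is zero.
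\end{remark}

The next lemma is a splitting of Doeblin type. ``Uniform'' refers to left Haar measure on $J$.

\begin{lemma}\label{windows}
Suppose the data have full rank. There are $L,\beta>0$, a compact set $\Omega\subset G$, and a set $U\subset J$, the exponential of a small open ball about $0$, with the following property. For every sustained train $x$, the jittered word $W_x$ has the law of
\[ y_1u_1^{\xi_1}\cdots y_nu_n^{\xi_n}\,y_{n+1},\qquad n=\lfloor T/L\rfloor. \]
Here the $y_i$ are random elements of $\Omega$, and the $\xi_i\in\{0,1\}$ are independent with mean $\beta$. The $u_i$ are uniform on $U$, and are independent of each other and of the whole family $(y_i,\xi_i)$.
\end{lemma}

\begin{proof}
Take $L>q(R_{\max}+2\epsilon)+4\epsilon$, and cut $[0,nL)$ into $n$ windows of length $L$. Call a spike \emph{inner} if its intended time lies in a window, more than $\epsilon$ from both ends. Condition on the jitter of all other spikes. Then $W_x$ is the product of the words of the $n$ windows, which are independent, with one fixed factor at each end. All these factors lie in a fixed compact set, because the train is refractory.

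The law of a window's word depends on its \emph{configuration}. This consists of the labels and intended times of its inner spikes, and the labels, order and jittered times of the other spikes that landed in it. The configurations lie in a compact set, a finite union of closed bounded subsets of Euclidean spaces.

Fix a configuration in the closure of those that occur. Choose jitters in $(-\epsilon,\epsilon)$ for which no inner spike coincides with another spike, so that the order of the spikes is locally constant. The spikes landing more than $2\epsilon$ from the ends of the window are all inner, and by the choice of $L$ their labels form $q$ rounds. After a small change of the jitters, the word is therefore a submersion, at that point, from the jitters to a coset of $J$. By the inverse function theorem with parameters, the law of the word is at least a positive multiple of Haar measure on a set $yU$, and the same bound holds for all nearby configurations.

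By compactness we may choose $U$ and $\beta$ uniformly, so that the law of each window's word is $\beta$ times the law of some $yu$, plus a measure of mass $1-\beta$. Let $\xi_i$ record which of the two parts is used in window $i$.
\end{proof}

Conditioning on the $y_i$ and $\xi_i$, and renumbering, we see that the law of $W_x$ is a mixture of laws of products
\begin{equation}\label{product}
h_0u_1h_1u_2\cdots u_lh_l,\qquad l=\textstyle\sum\xi_i,
\end{equation}
in which the $h_i$ are fixed. Each $h_i$ is a product of elements of $\Omega$, and the number of these has a geometric tail. Hence:
\begin{itemize}
\item[(a)] For each $\delta>0$, with probability at least $1-\delta$ we have $l\ge\beta n/2$, and $h_0,h_1,h_{l-1},h_l$ lie in a compact set that depends on $\delta$ but not on $T$ or $x$.
\item[(b)] With probability at least $1-T^{-3}$ we have $l\ge1$, and every $h_i$ is a product of at most $C\log T$ elements of $\Omega$.
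\end{itemize}

\section{Sliding along a flat}\label{S:flat}

In this section and the next, the data are as in Theorem \ref{main}, so $J=G$. Let $K$ be the stabilizer of $o$ and let $G=KAN$ be an Iwasawa decomposition, with $A=\exp\fa$ and $\fa\cong\R^r$. Let $M$ be the centralizer of $A$ in $K$, and $\bar N$ the group opposite to $N$.

The set $\mathcal O=\bar NMAN$ is open and conull in $G$. Its elements are uniquely of the form $g=\bar\nu ze^H\nu$, with factors depending smoothly on $g$. In these coordinates Haar measure is $e^{2\rho(H)}d\bar\nu\,dz\,dH\,d\nu$, where $2\rho$ is the sum of the positive roots with multiplicity \cite[Ch.~VII--VIII]{Knapp}. For $V\in\fa$ define
\[ g*V=\bar\nu ze^{H+V}\nu=(\bar\nu e^V\bar\nu^{-1})\,g=g\,(\nu^{-1}e^V\nu). \]
This action of $\fa$ multiplies Haar measure by $e^{2\rho(V)}$. Since $A$ is central in $MA$, which normalizes $N$ and $\bar N$, we have
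\begin{equation}\label{equiv}
(\bar bgb)*V=\bar b\,(g*V)\,b\qquad\text{for }\bar b\in\bar NA,\ b\in AN.
\end{equation}

Given $\eta>0$, let $S_j$ be a sum of $j$ independent vectors in $[0,\eta)^r\subset\fa$, each with density proportional to $e^{2\rho}$. The next result finds such a sum inside any noisy product. Conditioning a noisy matrix on the image of a flag is also used in \cite{BDQ}. Here we condition on two flags at every step, one carried from each end of the product.

\begin{proposition}\label{slide}
For each $\delta>0$ there are $\eta>0$ and a compact set $\Omega_1\subset G$ with the following property. Let $1\le j\le l/2$, let $h_1,\dots,h_{l-1}\in G$ be arbitrary, and let $u_1,\dots,u_l$ be independent and uniform on $U$. Apart from a piece of mass at most $\delta$, the law of $W=u_1h_1\cdots h_{l-1}u_l$ is a mixture of laws of variables
\[ b\,e^{H+S_j}\,b',\qquad\text{with } b,b'\in\Omega_1\text{ and }H\in\fa\text{ fixed}. \]
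\end{proposition}

\begin{proof}
Let $\mathcal X\subset G^l$ be the open conull set of tuples $(u_1,\dots,u_l)$ for which $W\in\mathcal O$. Write $W=W_i^-u_iW_i^+$, where $W_i^\mp$ are the products of the factors before and after $u_i$. There are unique $k_i,k_i'\in K$ with
\[ W_i^-\in\bar NA\,k_i,\qquad W_i^+\in k_i'\,AN. \]
They do not depend on $u_i$. Put $v_i=k_iu_ik_i'\in\mathcal O$, and let $H_i$ be its $\fa$-coordinate. Let $\tau_i^V\colon\mathcal X\to\mathcal X$ change only $u_i$, so that $v_i$ becomes $v_i*V$. By (\ref{equiv}) it changes $W$ to $W*V$. By Fubini's theorem and unimodularity, it multiplies Haar measure on $G^l$ by $e^{2\rho(V)}$.

\begin{claim}
Each $\tau_{i'}^V$ preserves all of the $k_i$ and $k_i'$.
\end{claim}

\begin{proof}[Proof of Claim]
If $i'=i$, then $W_i^\pm$ do not change. If $i'<i$, then $u_i$ and $W_i^+$ do not change, so $W_i^-$ is multiplied on the left by $(W*V)W^{-1}\in\bar NA$. If $i'>i$, then $W_i^-$ and $u_i$ do not change, so $W_i^+$ is multiplied on the right by $W^{-1}(W*V)\in AN$.
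\end{proof}

Consequently the $\tau_i$ commute, and $\tau_i^V$ adds $V$ to $H_i$ while fixing the other $H_{i'}$. They identify $\mathcal X$ with $\mathcal X_0\times\fa^l$, where $\mathcal X_0=\{H_1=\dots=H_l=0\}$. In the coordinates $(\omega,H_1,\dots,H_l)$, the element $u_i$ depends only on $\omega$ and $H_i$, and
\begin{equation}\label{sum}
W=W(\omega)*(H_1+\dots+H_l).
\end{equation}
Haar measure times $\prod e^{-2\rho(H_i)}$ is invariant under translations of $\fa^l$, so it is the product of a measure on $\mathcal X_0$ with Lebesgue measure. Therefore, given $\omega$, the $H_i$ are independent, and $H_i$ has density proportional to $e^{2\rho(H_i)}$ on the set where $u_i(\omega,H_i)\in U$.

Tile $\fa$ by translates of $[0,\eta)^r$. Call $i$ \emph{free} if $u_i(\omega,\cdot)$ maps the whole tile containing $H_i$ into $U$. We show that most indices are free. Choose compact sets $U_1\subset U$ and $\mathcal O_1\subset\mathcal O$ so that $U\setminus U_1$ and $KUK\setminus\mathcal O_1$ each have at most $\delta/6$ times the measure of $U$. Given the other $u_{i'}$, the element $v_i$ is uniform on $k_iUk_i'$. So with probability at least $1-\delta/3$ we have both $u_i\in U_1$ and $v_i\in\mathcal O_1$. If $\eta$ is small enough, in terms of $U$, $U_1$ and $\mathcal O_1$ only, this event implies that $i$ is free. By Markov's inequality, at least $l/2$ indices are free with probability at least $1-2\delta/3$.

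Since $W\in v_1AN$, the $\bar N$-coordinate of $W$ is that of $v_1$. Likewise its $N$-coordinate is that of $v_l$. So with probability at least $1-\delta/3$, the factors $b=\bar\nu z$ and $b'=\nu$ of $W$ lie in a compact set $\Omega_1$ determined by $\mathcal O_1$. By (\ref{sum}) these factors depend only on $\omega$.

Both good events are determined by $\omega$ and the tiles. When they hold, condition further on all the $H_i$ except those of the first $j$ free indices. These $j$ vectors are independent, and each has density proportional to $e^{2\rho}$ on its tile. Their sum is a translate of $S_j$, and (\ref{sum}) finishes the proof.
\end{proof}

\begin{lemma}\label{density}
The density $\phi_j$ of $S_j$ satisfies $\phi_j\le Cj^{-r/2}$, and
\[ \phi_j(\EE S_j+v)\ge c\,j^{-r/2}e^{-C|v|^2/j}\qquad\text{for }|v|\le cj. \]
\end{lemma}

\begin{proof}
The coordinates are independent, so we may take $r=1$. A log-concave density with standard deviation $\sigma$ is at most $1/\sigma$ everywhere, and at least $1/(8\sigma)$ at its mean \cite[Lemma 5.5]{LV}. This gives the upper bound. If $|v|\le cj$, there is an $s$ with $|s|\le C|v|/j\le1$ such that the density proportional to $e^{s(y-\EE S_j)}\phi_j(y)$ has mean $\EE S_j+v$. That density is log-concave with variance at most $j\eta^2$, and its normalizing integral is at least $1$ by Jensen's inequality. Hence $e^{sv}\phi_j(\EE S_j+v)\ge cj^{-1/2}$.
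\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Fix $\delta>0$. Apply (a) to the product (\ref{product}), and Proposition \ref{slide} to its middle part $u_2h_2\cdots u_{l-1}$, each with $\delta/2$. Take $j=\lfloor\beta n/8\rfloor$, which has order $T$. Apart from mass $\delta$, the law of $W_x$ is then a mixture of \emph{standard laws}, by which we mean the laws of
\[ B\,e^{H+S_j}B',\qquad B=h_0u_1h_1b,\quad B'=b'h_{l-1}u_lh_l. \]
Here $B$, $S_j$ and $B'$ are independent. Each of $B$ and $B'$ is uniform on a set with the same measure as $U$, inside a fixed compact set $\Omega_2$. Also $|H|\le CT$, because $d(o,W_xo)\le CT$.

Let $Q$ be the image of the product Haar measure on $\Omega_2\times\{|v|\le CT\}\times\Omega_2$ under $(b,v,b')\mapsto be^vb'$, with $C$ large. It has mass at most $CT^r$. By Lemma \ref{density}, every standard law is at most $CT^{-r/2}Q$. Thus
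\begin{equation}\label{dom}
\text{the laws of the $W_x$ are $(CT^{r/2},\delta)$-dominated.}
\end{equation}

Now take $\delta=1/4$ and put $\lambda=\min\{T,\log(1/p)\}$. We must show that $\D(T,p)\le C(T/\lambda)^{r/2}$. By (\ref{dom}) we may assume that $\lambda$ exceeds a large constant.

Suppose that $\PP(W_x\in E)\ge1-p$. Some standard law in the mixture gives the complement of $E$ mass at most $4p/3\le 2e^{-\lambda}$. Consider the box formed by the range of $B$, the ball of radius $c\sqrt{T\lambda}$ about $H+\EE S_j$, and the range of $B'$. If $c$ is small, Lemma \ref{density} shows that $(B,H+S_j,B')$ has density at least $cT^{-r/2}e^{-\lambda}$ on this box. So the part of the box that maps outside $E$ has volume at most $CT^{r/2}$. The whole box has volume of order $(T\lambda)^{r/2}$. Since $\lambda$ is large, $Q(E)\ge c(T\lambda)^{r/2}$. There can be at most $C(T/\lambda)^{r/2}$ disjoint sets of this measure.
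\end{proof}

\section{Trains with distinguishable endpoints}\label{S:lower}

For the lower bound we concatenate a few fixed pieces whose displacements along a flat nearly add, as in the Schottky semigroups of Benoist \cite{Benoist}. We use two standard facts from \cite[Ch.~6]{BQ}.
\begin{itemize}
\item A Zariski dense subsemigroup of $G$ contains a \emph{loxodromic} element. This is an element $\gamma ze^H\gamma^{-1}$ with $z\in M$ and $H$ in the open positive Weyl chamber.
\item There are irreducible representations $\pi_1,\dots,\pi_r$ whose highest restricted weights $\chi_1,\dots,\chi_r$ form a basis of $\fa^*$ and have one-dimensional weight spaces. They carry $K$-invariant Euclidean norms for which the weight spaces are orthogonal.
\end{itemize}
Define $\kappa(w)\in\fa$ by $\chi_j(\kappa(w))=\log\|\pi_j(w)\|$ for all $j$. It depends only on the endpoint $wo$. In $\HH^d$ it is the distance from $o$.

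A \emph{block} is a train with distinct times in which every neuron fires, subject to two conditions. Each neuron's intervals between spikes lie in $(R_{\min},R_{\max})$, and its initial and final silences lie in $(R_{\min}/2,R_{\max}/2)$. Concatenations of blocks are blocks, and initial segments of blocks are sustained.

Let $\Sigma_L$ be the interior of the set of words of blocks of duration $L$. The conditions on a block are open. Letting the neurons fire in turn, nondegeneracy shows that some $\Sigma_L$ is nonempty. Since $\Sigma_L\Sigma_{L'}\subset\Sigma_{L+L'}$, the union of the $\Sigma_L$ is an open semigroup. Hence some $\Sigma_L$ contains a loxodromic element $w_0=\gamma ze^{H_0}\gamma^{-1}$. Choose $H_1,\dots,H_r$ close to $H_0$ so that the $H_i-H_0$ form a basis of $\fa$. We obtain blocks $x_0,\dots,x_r$ of the same duration $L$, with loxodromic words $w_i=\gamma ze^{H_i}\gamma^{-1}$.

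\begin{lemma}\label{add}
For each $\eta>0$ there are bounded neighborhoods $U_i$ of the $w_i$ and a constant $C$ such that
\[ |\kappa(hh')-\kappa(h)-\kappa(h')|\le C \]
for all $h,h'$ in the semigroup they generate, and $|\kappa(y_1\cdots y_n)-nH_i|\le n\eta+C$ for all $y_1,\dots,y_n\in U_i$.
\end{lemma}

\begin{proof}
We treat one representation at a time and omit it from the notation. Its space splits as $\R e\oplus V'$, where each $w_i$ multiplies $e$ by $\pm e^{\chi(H_i)}$ and preserves $V'$. In the norm transported by $\gamma$, the restriction of $w_i$ to $V'$ has norm less than $e^{\chi(H_i)}$. Write $v=\varphi(v)e+v'$, and let $\mathcal C_s=\{|v'|\le s|\varphi(v)|\}$.

If the $U_i$ are small, there is an $s<1$ such that each $y\in U_i$ maps $\mathcal C_1$ into $\mathcal C_s$. Moreover $\log|\varphi(yv)/\varphi(v)|$ is then as close as we like to $\chi(H_i)$ on $\mathcal C_1\setminus\{0\}$. For $h$ in the semigroup, $\varphi\circ h$ does not vanish on $\mathcal C_1\setminus\{0\}$. Hence $|\varphi(hv')|\le|\varphi(he)|\,|v'|$ for $v'\in V'$. Since $h$ preserves $\mathcal C_1$, which has interior, it follows that $\|h\|$ is comparable to $|\varphi(he)|$. It also follows that
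\[ |\varphi(hh'e)|\ge(1-s)\,|\varphi(he)|\,|\varphi(h'e)|. \]
Together with submultiplicativity of norms, this gives the first assertion. The second follows by applying the factors of $y_1\cdots y_n$ to $e$ one at a time.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
We may assume $p>0$. Fix $\eta$ so that any vectors within $\eta$ of $H_0,\dots,H_r$ are affinely independent. Take $\epsilon$ so small that jitter keeps the spikes of each $x_i$ in order and inside the block, and keeps its word in $U_i$.

By Lemma \ref{add}, the mean of $\kappa$ for $n$ jittered copies of $x_i$ is additive in $n$ up to a bounded error. It therefore equals $n\lambda_i+O(1)$ for some $\lambda_i\in\fa$, and $|\lambda_i-H_i|\le\eta$. Let $n=\lfloor T/(rL)\rfloor$. For $0\le n_1,\dots,n_r\le n$, form the train
\[ x=x_1^{n_1}x_0^{n-n_1}\cdots x_r^{n_r}x_0^{n-n_r}, \]
and prolong it to duration $T$ by an initial segment of $x_0^r$. Then
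\[ \EE\,\kappa(W_x)=rn\lambda_0+\sum_i n_i(\lambda_i-\lambda_0)+O(1). \]
The blocks are jittered independently. By Lemma \ref{add}, changing the jitter in one block changes $\kappa(W_x)$ by a bounded amount. The bounded differences inequality \cite{McDiarmid} gives
\[ \PP\big(|\kappa(W_x)-\EE\,\kappa(W_x)|>t\big)\le 2re^{-ct^2/T}. \]
Restrict the $n_i$ to multiples of $\Delta=\lceil C\sqrt{T\log(1/p)}\,\rceil$, with $C$ large. The resulting trains are told apart with error $p$ by the value of $\kappa$. There are $(1+\lfloor n/\Delta\rfloor)^r$ of them, as required.
\end{proof}

\section{Walks in arbitrary matrix groups}\label{S:linear}

Theorem \ref{linear} follows at once from the next result.

\begin{proposition}\label{poly}
In the setting of Theorem \ref{linear} or of Theorem \ref{main}, the laws of the $W_x$ for sustained $x$ are $(T^C,T^{-2})$-dominated.
\end{proposition}

All the exponential growth will be confined to a unipotent subgroup, which we treat first.

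\subsection{The unipotent part}

\begin{lemma}\label{unipotent}
Let $N$ be a connected unipotent matrix group, normalized by a group $\exp\fa$ that is diagonalizable over $\R$, and fix $C_1$. Consider the laws of the products
\[ \prod_{j=1}^l e^{H_j}e^{X_j}e^{-H_j},\qquad 1\le l\le C_1T. \]
Here the $H_j\in\fa$ are fixed, with $|H_j|\le C_1T$. The $X_j\in\mathfrak n$ are independent, with $|X_j|\le T^{C_1}$ and densities at most $T^{C_1}$. This family of laws is $(T^C,T^{-3})$-dominated.
\end{lemma}

\begin{proof}
We may assume $n=\dim N\ge1$. Identify $N$ with $\R^n$ using the logarithm and a basis of eigenvectors for $\fa$. The product is then a surjective polynomial map $F(X_1,\dots,X_l)$, of degree at most the nilpotency class $s$. Fix $b$ with
\[ v:=\binom{b+n}{n}>(bs+1)^{n-1}. \]
Let $\mathcal P$ be the $v$-dimensional space of polynomials of degree at most $b$ on $\R^n$. Write $\|\cdot\|$ for the largest absolute value of a coefficient of a polynomial. Then $\|P\|_F=\|P\circ F\|$ is a norm on $\mathcal P$. We will use it to choose coordinates on $N$ in which the product is neither too spread out nor too concentrated.

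\begin{claim}
There is a list of at most $T^C$ norms on $\mathcal P$ such that each $\|\cdot\|_F$ is within a factor of $2$ of a norm on the list.
\end{claim}

\begin{proof}[Proof of Claim]
A monomial of $P\circ F$ has the form $X_{j_1}^{\alpha_1}\cdots X_{j_k}^{\alpha_k}$, with $j_1<\dots<j_k$ and nonzero multi-indices $\alpha_i$. Its degree is at most $bs$, so there are boundedly many patterns $\alpha=(\alpha_1,\dots,\alpha_k)$. Setting the other $X_j$ to zero shows that its coefficient is
\[ \exp\big(\omega_{\alpha_1}(H_{j_1})+\dots+\omega_{\alpha_k}(H_{j_k})\big)\,\lambda_\alpha(P). \]
Here $\omega_{\alpha_i}\in\fa^*$ is the weight of the multi-index, and the functional $\lambda_\alpha$ depends only on the pattern. Hence $\|P\|_F=\max_\alpha\Theta_\alpha|\lambda_\alpha(P)|$, where $\Theta_\alpha$ is the maximum of the exponential factor over all positions. Each $\Theta_\alpha$ lies in $[e^{-CT},e^{CT}]$, or is $0$ if $k>l$. Classify the maps $F$ by the dyadic intervals containing these numbers, and list one norm from each class.
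\end{proof}

For each norm on the list fix an Auerbach basis. This is a basis of unit vectors in which every coordinate of a unit vector has absolute value at most $1$.

\begin{claim}
There is an $n$-tuple $\mathbf P$ from the basis assigned to $F$ such that some $n\times n$ minor $\Delta$ of the Jacobian matrix of $\mathbf P\circ F$ has $\|\Delta\|\ge c$.
\end{claim}

\begin{proof}[Proof of Claim]
Choose $v$ monomials whose coefficient functionals have the largest determinant on the space $\mathcal P\circ F$. By Cramer's rule, every other coefficient functional is a combination of these with coefficients in $[-1,1]$. Set to zero all the variables not occurring in the chosen monomials. This changes norms by a factor of at most $v$. It maps $\mathcal P\circ F$ onto a $v$-dimensional space $V$ of polynomials of degree at most $bs$ in at most $bsv$ variables.

The elements of any such $V$ have $v$ distinct leading exponents in lexicographic order. A subspace of dimension $n-1$ projects injectively to some $n-1$ coordinates, so it contains at most $(bs+1)^{n-1}$ possible exponents. Thus some $n$ elements of $V$ have linearly independent leading exponents. They are algebraically independent, so they have a nonzero Jacobian minor.

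By compactness of the Grassmannian of such spaces $V$, we can choose the $n$ elements with norm at most $1$ and with a minor of norm at least $c$. Restoring the other variables does not decrease the norm of this minor. Expanding in the Auerbach basis proves the claim, by multilinearity.
\end{proof}

\begin{claim}
For $C$ large, $\PP(|\Delta(X)|<T^{-C})\le T^{-3}$.
\end{claim}

\begin{proof}[Proof of Claim]
Write $\Delta=\sum c_\alpha X^\alpha$, put $\Lambda=3lnT^{C_1}$, and choose $\alpha$ to maximize $|c_\alpha|\Lambda^{|\alpha|}$. The degree is bounded, so $|c_\alpha|\ge T^{-C}$. Condition on the vectors $X_j$ not involved in $X^\alpha$. In the resulting polynomial, the coefficient of $X^\alpha$ differs from $c_\alpha$ by at most
\[ |c_\alpha|\sum_{i\ge1}(lnT^{C_1}/\Lambda)^i=|c_\alpha|/2. \]
Boundedly many variables remain, and their joint density is at most $T^C$ on a ball of radius $T^C$. A polynomial of degree at most $k$ is smaller in absolute value than $t$ times its supremum on at most a fraction $Ct^{1/k}$ of a ball \cite{CW}. Take $t$ to be a large negative power of $T$.
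\end{proof}

We always have $|\mathbf P(F(X))|\le T^{C_2}$, for a suitable $C_2$. Let $Q_{\mathbf P}$ be the measure $|\det D\mathbf P(y)|\,dy$ on the set $\{|\mathbf P(y)|\le T^{C_2}\}$. By B\'ezout's theorem, a polynomial self-map of $\R^n$ of bounded degree has boundedly many nonsingular preimages of each point. So the area formula shows that $Q_{\mathbf P}$ has mass at most $T^C$. By the last claim,
\[ \PP(F(X)\in E)\le T^{-3}+T^C\,\EE\big[|\Delta(X)|\,\mathbf 1_E(F(X))\big]. \]
Let $I$ be the set of $n$ variables defining the minor, so that $\Delta=(\det D\mathbf P\circ F)\det D_IF$. At most $n$ of the $X_j$ contain these variables. Replace their densities by $T^{C_1}$ on the ball of radius $T^{C_1}$, and integrate first in the variables $I$. The area formula and B\'ezout's theorem bound the expectation by $T^CQ_{\mathbf P}(E)$. Summing the $Q_{\mathbf P}$ over all tuples from all the bases, and multiplying by $T^C$, gives the dominating measure.
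\end{proof}

\subsection{Reduction to the unipotent part}

Replace $G$ by the group of real points of the Zariski closure of $\Gamma$, using the adjoint representation in the setting of Theorem \ref{main}. Let $G'$ be the connected subgroup with Lie algebra $\fg'=[\fg,\fg]$.

We first check that $\fg'\subset\fj$. For Theorem \ref{main} this is clear, since $\fj=\fg$. For one neuron, the image of $Z$ in $\fg/\fj$ is fixed by $\Gamma$, and hence by $G$. So the $g_t$ lie in the kernel $G_1$ of the action on $\fg/\fj$. Thus $\fg=\fg_1+\fg_f$, where $\fg_f$ is the Lie algebra of the Zariski closure of $\langle f\rangle$. As $\fg_f$ is abelian, $\fg'\subset[\fg_1,\fg]\subset\fj$.

Write $\fg=\mathfrak l\oplus\mathfrak u$ for a Levi decomposition \cite{Mostow}, with $\mathfrak u$ the Lie algebra of the unipotent radical. Let $\mathfrak l=\mathfrak n_0\oplus\fa\oplus\mathfrak k$ be an Iwasawa decomposition. Multiplication $S\times K\to G$ is a diffeomorphism, where $K$ is maximal compact and $S$ is the simply connected solvable group with Lie algebra $\mathfrak s=\mathfrak u\oplus\mathfrak n_0\oplus\fa$. Put
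\[ N=\exp(\mathfrak n_0\oplus[\fg,\mathfrak u]), \]
and let $\mathfrak c$ be a complement of $[\fg,\mathfrak u]$ in $\mathfrak u$. Then $N$ is unipotent and normal in $S$, and $S/N\cong\fa\oplus\mathfrak c$ is a vector group. The Iwasawa decomposition of $[\mathfrak l,\mathfrak l]$ gives $G'=N\exp(\fa')K'$, with $\fa'\subset\fa$ and $K'\subset K$. In particular, $N$ and all its conjugates lie in $J$.

Each $w\in G$ is uniquely of the form
\begin{equation}\label{coords}
w=\nu\,e^He^Vk,\qquad\nu\in N,\ H\in\fa,\ V\in\mathfrak c,\ k\in K.
\end{equation}
Multiplying $w$ on the right by an element of a fixed compact set changes $(H,V)$ by a bounded amount. Call a matrix \emph{moderate} if it and its inverse have norm at most $T^C$. If $w$ is a product of $O(T)$ bounded elements, then $(H,V)=O(T)$. Since $V$ is nilpotent, $e^Vk$ is then moderate.

Give $N\backslash G$ the quotient of a left-invariant Riemannian metric. The group $S/N$ acts on it isometrically and cocompactly. So this metric is bi-Lipschitz to the product metric on $\fa\times\mathfrak c\times K$. Let $\mathcal H$ be Hausdorff measure of dimension $\dim J-\dim N$ on $N\backslash G$.

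\begin{proof}[Proof of Proposition \ref{poly}]
By Lemmas \ref{rank} and \ref{windows}, at a cost of $T^{-3}$ it suffices to consider a product $W$ of the form (\ref{product}) that satisfies (b). We bound first the law of the coset $NW$, and then the conditional law of the $N$-coordinate.

\textit{The coset.} Let $u$ be uniform on $U$. For $k\in K$, the map $J\to N\backslash G$ given by $u\mapsto Nku$ has constant rank $\dim J-\dim N$. By compactness, the law of $Nku$ is at most $C\mathcal H$. Translating by $S$ gives the same bound for $zu$, for every $z\in N\backslash G$. Right multiplication by $h_l$ is $T^C$-bi-Lipschitz. Hence the law of $NW$ is at most $T^C\mathcal H$.

Next we show that $NW$ lies in a set $\Xi$, independent of the train, with $\mathcal H(\Xi)\le T^C$. Consider one neuron with $j$ spikes, and write $f^jg_T=s_0k_0\in SK$. The group $G$ acts on $\fg/\fg'$ through its finite group of components. So the vectors (\ref{deriv}) have bounded images in $\fj/\fg'$. Moving all the spikes to time $0$ shows that $W=e^\zeta f^jg_T$ modulo $G'$, with $\zeta\in\fj/\fg'$ and $|\zeta|\le CT^2$. Lift $\zeta$ linearly to $\zeta_S+\zeta_K\in\mathfrak s\oplus\mathfrak k$. The identity component of $G/G'$ is abelian, so
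\[ W\in s_0e^{\zeta_S}\,G'\,e^{\zeta_K}k_0, \qquad\text{that is,}\qquad NW=Ns_0e^{\zeta_S}e^{H'}\,k'e^{\zeta_K}k_0 \]
with $H'\in\fa'$ and $k'\in K'$. Comparing with (\ref{coords}) gives $|H'|\le CT^2$. The right side is a uniformly Lipschitz function of $(\zeta,H',k')$. These parameters range over a set of dimension $\dim J-\dim N$ and volume at most $T^C$. Take $\Xi$ to be the union of the images over $j\le CT$. In the setting of Theorem \ref{main} we have $W\in G'$, and the same argument applies with $\zeta=0$ and $s_0k_0=1$.

\textit{The $N$-coordinate.} Put $w_0=1$, and write
\[ w_j=h_0u_1h_1\cdots u_jh_j=\nu_je^{H_j}c_j\qquad(1\le j\le l) \]
as in (\ref{coords}), with $c_j$ moderate. Define $X_j\in\mathfrak n$ by $\nu_{j-1}^{-1}\nu_j=e^{H_j}e^{X_j}e^{-H_j}$, where $\nu_0=1$. Then $\nu_l$ is a product of the form in Lemma \ref{unipotent}, and
\[ w_{j-1}^{-1}w_j=c_{j-1}^{-1}e^{H_j-H_{j-1}}e^{X_j}c_j. \]
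By (b), $|H_j-H_{j-1}|\le C\log T$. So $u_j=b_je^{X_j}b_j'$, where $b_j$ and $b_j'$ are moderate and are determined by the cosets $Nw_{j-1}$ and $Nw_j$.

Condition on all the cosets $Nw_j$. Each is a function of its predecessor and of $u_j$, so the $u_j$ remain independent. Each $u_j$ is confined to a right coset of the subgroup $b_jNb_j^{-1}\subset J$, and this subgroup depends only on $Nw_{j-1}$. Left Haar measure on $J$ disintegrates into Haar measures along such cosets. Therefore $X_j$ is uniform on
\[ O_j=\{X\in\mathfrak n: b_je^Xb_j'\in U\}. \]
The logarithm on $N$ is polynomial, so $O_j$ lies in a ball of radius $T^C$ about $0$. With probability at least $1-T^{-3}$, every $u_j$ is at distance at least $T^{-5}$ from the boundary of $U$. In that case every $O_j$ contains a ball of radius $T^{-C}$. So, outside a set of conditionings of probability $T^{-3}$, Lemma \ref{unipotent} applies to $\nu_l$.

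Let $Q$ be the measure supplied by that lemma, and identify $G$ with $N\times(N\backslash G)$ by (\ref{coords}). We have shown that
\[ \PP(W_x\in E)\le T^C\,(Q\otimes\mathcal H|_\Xi)(E)+3T^{-3}. \qedhere \]
\end{proof}

\subsection{Mutual information}

\begin{proof}[Proof of Corollary \ref{shannon}]
If a refractory neuron has $k$ spikes, its sorted jittered times have density at most $C^k$ on a simplex of volume $(T+2\epsilon)^k/k!$. Summing over $k$ for each neuron shows that the laws $P_x$ of the $W_x$ are $(e^{CT},0)$-dominated.

Together with (\ref{dom}) and Proposition \ref{poly}, this gives three dominating measures $Q_i$ in the setting of Theorem \ref{main}. Their masses are $\Lambda_1=C_\delta T^{r/2}$, $\Lambda_2=T^C$ and $\Lambda_3=e^{CT}$, where only $C_\delta$ depends on $\delta$. Taking successive minima with the $Q_i$, write $P_x=P_1+P_2+P_3$ with $P_i\le Q_i$. Then $P_2$ has mass at most $\delta$ and $P_3$ has mass at most $T^{-2}$.

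By the log-sum inequality, the relative entropy of $P_x$ with respect to the probability measure $\frac13\sum Q_i/\Lambda_i$ is at most
\[ \log3+\log\Lambda_1+\delta\log\Lambda_2+T^{-2}\log\Lambda_3. \]
This bounds $\mathcal I(T)$, so $\limsup\mathcal I(T)/\log T\le r/2+C\delta$ for every $\delta>0$. The matching lower bound follows from Theorem \ref{main} with $p=1/T$ and Fano's inequality. In the setting of Theorem \ref{linear}, use only $Q_2$ and $Q_3$.
\end{proof}

\section{Long silences in the hyperbolic plane}\label{S:silence}

When all intervals between spikes are long, the noise in one coordinate of the word is exponentially small. We show that, for a given spike count, the range of that coordinate shrinks at the same rate.

\begin{proof}[Proof of Theorem \ref{silence}]
Lift to $\operatorname{SL}_2(\R)$, rescale time, and reflect if necessary. We may then assume that $g_t=\operatorname{diag}(e^{t/2},e^{-t/2})$, and that $f$ is symmetric with positive entries. Since $2\epsilon<R_{\min}$, jitter preserves the order of the spikes. The laws for trains with at most two spikes are $(CT^2,0)$-dominated.

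Consider a train with $k\ge3$ spikes. Let $\tau$ be the integer part of its shortest interval between spikes, and choose a spike $j$ adjacent to that interval, with $1<j<k$. In terms of the jittered times,
\[ W=g_{t_1}\,f\,h\,f\,h'\,f\,g_{T-t_k}, \]
where the three displayed jumps are those of spikes $1$, $j$ and $k$. We use the coordinates $\log W_{11}$, $\log W_{12}$, $\log W_{21}$. The last two are $O(T)$. For $D(y)=\operatorname{diag}(1,y)$ and $y\ge0$, we have $fD(0)f\le fD(y)f\le(1+Cy)fD(0)f$ entrywise. Applying this to each interval between spikes gives
\begin{equation}\label{range}
0\le\log W_{11}-T/2-k\log f_{11}\le Cke^{-\tau}.
\end{equation}

We now compute the Jacobian of $(t_1,t_j,t_k)\mapsto W$. Differentiating in a spike time replaces its jump by $[Z,f]=f_{12}R$, where $R=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. Put $S=h^\top fh$ and $S'=h'fh'^\top$. Multiply the three derivatives on the left by $(g_{t_1}fh)^{-1}$ and on the right by $(fh'fg_{T-t_k})^{-1}$. Using $g^{-1}R=Rg^\top$, we obtain $f_{12}R$ times the symmetric matrices
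\[ S,\qquad f^{-1},\qquad (fS'f)^{-1}=\operatorname{tr}(fS')f^{-1}-S'. \]
So the Jacobian with respect to Haar measure is a constant times $|\det(S,f^{-1},S')|$. Here a symmetric matrix is regarded as the vector of its entries $11$, $12$, $22$.

Put $y=e^{t_{j-1}-t_j}\le1$ and $y'=e^{t_j-t_{j+1}}\le1$. A product of invertible nonnegative matrices that begins and ends with $f$ has all its entries comparable. Hence
\[ S=S_{11}(1,ay,by^2),\qquad S'=S'_{11}(1,a'y',b'y'^2), \]
where $a,b,a',b'\in[c,C]$ do not depend on $t_j$. Write $f^{-1}=f_{22}(1,-\alpha,\gamma)$, with $\alpha,\gamma>0$. Expanding the determinant shows that its absolute value is comparable to $S_{11}S'_{11}|\psi|$, where
\[ \psi=\frac{b'y'^2-\gamma}{a'y'+\alpha}-\frac{by^2-\gamma}{ay+\alpha}. \]
The derivative of the second fraction in $y$ is $(aby^2+2\alpha by+a\gamma)/(ay+\alpha)^2\ge c$, and likewise for the first. Thus $\partial\psi/\partial t_j\ge c(y+y')\ge ce^{-\tau}$. Conditioning on the other times, we find that $|\psi|\ge ce^{-\tau}$ with probability at least $3/4$.

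Both $S_{11}S'_{11}$ and $W_{12}W_{21}$ are comparable to $\|h\|^2\|h'\|^2$. Haar measure has density $W_{12}W_{21}$ in our coordinates. So with probability at least $3/4$, the Jacobian in these coordinates is at least $ce^{-\tau}$. The entries of $W$ are Laurent polynomials of bounded degree in $e^{t_1},e^{t_j},e^{t_k}$, so each point has boundedly many nonsingular preimages. Apart from mass $1/4$, the law of $W$ therefore has density at most $Ce^\tau$.

By (\ref{range}), the laws for given $k$ and $\tau$ are $(CkT^2,1/4)$-dominated. Finally, $k\le CT$ and $\tau\le T/(k-1)$. Summing over $k$ and $\tau$ shows that the laws for all refractory trains are $(CT^4,1/4)$-dominated.
\end{proof}

\section{Further Questions}\label{S:questions}

The constants in Theorem \ref{main} come from compactness. Their dependence on $\epsilon$ would determine the duration beyond which a planar walk does worse than a spike count, and this is what a comparison with experiment would need. We also have not determined the best exponent in Theorem \ref{silence}, or how the exponent in Theorem \ref{linear} depends on $Z$ and $f$ outside the semisimple case.

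Our upper bounds rest on the independence of the timing errors. A neuron may adjust later spikes in response to the actual times of earlier ones, and a network oscillation may round spike times before they are read. How much of either mechanism is needed for a hyperbolic walk to tell apart exponentially many messages?

\end{document}
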